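\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{multicol}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Sat}{\textsc{3-Sat-$(2,2)$}}
\newcommand{\MSat}{\textsc{Monotone 3-Sat-$(2,2)$}}
\newcommand{\ol}{\overline}

\title{\Sat{} attains every number of solutions,\\ and each is coNP-complete to recognize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an instance of \Sat{}, each clause contains three distinct variables and each literal appears exactly twice. We ask which numbers of satisfying truth assignments such an instance can have. First, we construct an instance with 30 variables and exactly one solution. An enforcer cut out of this instance then yields, for each integer $K \geq 0$, an instance with exactly $K$ solutions. For each fixed $K$, deciding whether an instance has exactly $K$ solutions is coNP-complete.

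Next, we consider instances with $n$ variables that are promised to have at most $K$ solutions. Mizohata showed that a unique solution can be found in polynomial time, and we observe that all solutions can be listed in time $n^{O(1+\log K)}$. We prove that the dependence of the exponent on $K$ cannot be removed unless all problems in W[1] have randomized fixed-parameter algorithms.

Our constructions use clauses with both negated and unnegated variables. For \MSat{}, we show that either no instance has exactly one solution or recognizing such instances is coNP-complete. We leave open which alternative holds.
\end{abstract}

\section{Introduction}

The problem \Sat{}, also known as $(3,B2)$-\textsc{Sat}, is the restriction of \textsc{3-Sat} to formulas with three distinct variables in each clause and two appearances of each literal. Berman et al.~\cite[Thm.\,1]{berman03} proved that it is NP-complete, and D\"ocker~\cite{doecker19} extended this to monotone formulas. The key step in~\cite{doecker19} is an unsatisfiable instance. Two of its gadgets come from a local search that swaps literals so as to drive the number of satisfying truth assignments down to zero. This raises the question of which values that number can take on the way. In particular, can it be one?

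For unrestricted formulas, the answer is obvious. Recognizing the formulas with exactly one solution is coNP-hard~\cite{blass82}, and by a theorem of Valiant and Vazirani~\cite{valiant86} finding a unique solution is NP-hard under randomized reductions. Matthews and Paturi~\cite{matthews10} studied uniquely satisfiable formulas with a bounded total number of appearances of each variable. Fu and Xu~\cite{fu20} considered formulas with clauses of size $k$ in which each variable appears $s$ times and the numbers of its negated and unnegated appearances differ by at most $d$. Their parsimonious reduction requires $(s+d)/2 > k-1$. For \Sat{} the two sides are equal.

This borderline case does behave differently. Mizohata showed that the solution of a uniquely satisfiable instance of \Sat{} can be found in polynomial time. Mizohata also gave an algorithm that runs in polynomial time whenever some solution has bounded \emph{defect}, i.e., a bounded number of clauses with exactly two true literals. We know these two results only through the account of Zabokritskiy~\cite[Sections~1 and~8]{zabokritskiy26}, where they are references~15 and~16.

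\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Task & Promise & Complexity\\
\hline\hline
decide satisfiability & none & NP-c~\cite{berman03}\\
\hline
find the solution & one solution & polynomial (Mizohata)\\
\hline
list all solutions & $\leq K$ solutions & $n^{O(1+\log K)}$ (Thm.~\ref{thm:list})\\
\hline
decide satisfiability & $\leq K$ solutions & W[1]-hard$^*$ (Thm.~\ref{thm:w1})\\
\hline
test for exactly $K$ solutions & none & coNP-c (Thm.~\ref{thm:conp})\\
\hline
\end{tabular}
\caption{Results for \Sat{} with $n$ variables. The entry marked~$*$ refers to the parameter $K$ and to randomized reductions. In the last row, $K$ is any fixed non-negative integer.}
\label{table:overview}
\end{table}

We show that uniquely satisfiable instances exist and that, in fact, every number of solutions occurs (Theorem~\ref{thm:all}). Our complexity results are summarized in Table~\ref{table:overview}. A unique solution is easy to find, but its uniqueness is coNP-complete to confirm. The listing algorithm is a modest extension of Mizohata's results. The hardness result in the fourth row marks the limit of such extensions. Unless W[1] has randomized fixed-parameter algorithms, polynomial time is lost as soon as the promised bound on the number of solutions grows with $n$ at any computable rate. The listing algorithm applies to monotone instances as well, but our constructions are not monotone. For the monotone case we obtain only a dichotomy (Theorem~\ref{thm:monotone}).

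Section~\ref{sec:preliminaries} fixes the notation. In Section~\ref{sec:construction}, we construct the uniquely satisfiable instance and derive from it a lemma that is used in all later constructions. Section~\ref{sec:recognition} deals with recognizing the number of solutions, and Section~\ref{sec:few} with the promise that there are few solutions. The appendix contains two auxiliary lemmas and a machine-readable copy of the instance. None of the proofs relies on a computer.

\section{Preliminaries}\label{sec:preliminaries}

A literal is a variable $x$ or its negation $\ol{x}$. A clause is a set of literals, and a formula is a set of clauses over a given set of variables. A formula is \emph{monotone} if none of its clauses contains both a negated and an unnegated variable. For a set $P$ of variables, let $\ol{P} = \{\ol{x} \mid x \in P\}$. A \emph{solution} of a formula $\mathcal{I}$ is a truth assignment that sets a literal in each clause true, and $\#\mathcal{I}$ denotes the number of solutions. The \emph{defect} of a solution is the number of clauses in which it sets exactly two literals true. Logarithms are to base~2.

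An \emph{instance} (of \Sat{}) is a formula in which each clause consists of three literals on distinct variables and each variable appears exactly twice unnegated and exactly twice negated. \MSat{} is the restriction to monotone instances. For a fixed integer $K \geq 0$, we consider the following problem.

\begin{center}
\noindent\fbox{\parbox{.95\textwidth}{
\noindent \textsc{Exactly-$K$} \Sat{}\\
\noindent{\bf Input.} An instance $\mathcal{I}$ of \Sat{}.\\
\noindent{\bf Question.} Is $\#\mathcal{I} = K$?
}}
\end{center}

\noindent{\bf Partial instances.} A \emph{partial instance} is a formula in which each clause consists of one, two or three literals on distinct variables and each literal appears at most twice. We allow variables that appear in no clause. A clause with $j$ literals has $3-j$ \emph{gaps}, and a literal that appears $j$ times has $2-j$ \emph{spare appearances}.

\medskip
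\noindent{\bf Parameterized complexity.} A fixed-parameter algorithm runs in time $h(k)N^{O(1)}$ on inputs of size $N$ with parameter $k$, where $h$ is computable. In \textsc{Multicolored Clique}, we are given a graph whose vertex set is partitioned into classes $V_1, \ldots, V_k$, and we ask for a clique with one vertex in each class. This problem is W[1]-complete with parameter $k$~\cite[Thm.\,13.25]{cygan15}.

\section{Construction of a uniquely satisfiable instance of \Sat{}}\label{sec:construction}

The shape of a uniquely satisfiable instance is largely prescribed. After negating some variables, we may assume that the solution sets all $n$ variables false. No single variable can be flipped, so each variable $v$ has a clause $\{\ol{v}, v', v''\}$ (a critical clause in the sense of~\cite{paturi99}). These $n$ clauses use up all $2n$ unnegated appearances. Hence, the arcs $v \to v'$ and $v \to v''$ form a digraph in which all in-degrees and out-degrees are two, and the remaining clauses partition the negated variables into triples. There is no second solution if and only if every directed cycle contains all three variables of some triple.

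It is not enough to make all cycles long. Consider the arcs $i \to i+1$ and $i \to i+2$ on $\mathbb{Z}_n$. For every partition into triples, the cycle-plus-triangles theorem~\cite{fleischner92} provides a set that meets each triple and contains no two consecutive vertices. The complement of this set contains a directed cycle.

Our construction is based on the set $\mathcal{F}(x)$ of the following clauses over the variables $x_1, \ldots, x_{10}$:

\begin{multicols}{3}
\begin{enumerate}
\item $\{\ol{x_1}, x_3, x_4\}$
\item $\{\ol{x_2}, x_3, x_6\}$
\item $\{\ol{x_3}, x_4, x_5\}$
\item $\{\ol{x_4}, x_5, x_6\}$
\item $\{\ol{x_5}, x_7, x_8\}$
\item $\{\ol{x_6}, x_7, x_{10}\}$
\item $\{\ol{x_7}, x_8, x_9\}$
\item $\{\ol{x_8}, x_9, x_{10}\}$
\item $\{\ol{x_3}, \ol{x_5}, \ol{x_8}\}$
\item $\{\ol{x_2}, \ol{x_6}, \ol{x_{10}}\}$
\end{enumerate}
\end{multicols}

\begin{lem}\label{lem:gadget}
A solution of $\mathcal{F}(x)$ that sets $x_1$ or $x_2$ true sets both of $x_1, x_4$ true or both of $x_7, x_9$ true.
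\end{lem}

\begin{proof}
Assume that each of the two pairs contains a false variable. Then $x_3$ and $x_5$ are not both true. Otherwise, $x_8$ is false by clause~9, and clauses~5 and~7 make $x_7$ and $x_9$ true.

If $x_1$ were true, then $x_4$ would be false, and clauses~1 and~3 would make $x_3$ and $x_5$ true. Hence, $x_2$ is true. If $x_6$ were false, then $x_3$ would be true by clause~2, so $x_5$ would be false, $x_4$ would be true by clause~3, and clause~4 would fail. Hence, $x_6$ is true. Now $x_{10}$ is false by clause~10 and $x_7$ is true by clause~6. Thus, $x_9$ is false, $x_8$ is true by clause~7, and clause~8 fails, a contradiction.
\end{proof}

We arrange three copies of the gadget in a ring:
\begin{align*}
\mathcal{U} := {} & \mathcal{F}(x) \cup \mathcal{F}(y) \cup \mathcal{F}(z) \cup \bigcup_{i \in \{9,10\}} \{\{\ol{x_i}, y_1, y_2\}, \{\ol{y_i}, z_1, z_2\}, \{\ol{z_i}, x_1, x_2\}\}\\
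& \cup \{\{\ol{x_1}, \ol{x_4}, \ol{z_1}\}, \{\ol{x_7}, \ol{x_9}, \ol{z_4}\}, \{\ol{y_1}, \ol{y_4}, \ol{z_7}\}, \{\ol{y_7}, \ol{y_9}, \ol{z_9}\}\}.
\end{align*}
The last four clauses distribute the two pairs of the third copy over the pairs of the other copies. This device is borrowed from constructions of graphs without independent transversals~\cite{szabo06,haxell24}. By inspection, each literal appears exactly twice in $\mathcal{U}$. Each clause contains a negated variable, so setting all variables false is a solution.

Suppose that some solution sets a variable true. By clauses~1 to~8, the largest index of a true variable in that copy is 9 or 10. Hence, one of the first two variables of the next copy is true. Going once around the ring, we see that Lemma~\ref{lem:gadget} applies to all three copies. If $z_1$ and $z_4$ are true, then one of $\{\ol{x_1}, \ol{x_4}, \ol{z_1}\}$ and $\{\ol{x_7}, \ol{x_9}, \ol{z_4}\}$ fails. Otherwise, $z_7$ and $z_9$ are true, and one of the last two clauses fails. We have proved the following.

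\begin{prop}\label{prop:unique}
The formula $\mathcal{U}$ is an instance of \Sat{} with 30 variables, 40 clauses and exactly one solution.
\end{prop}

\subsection*{Completing partial instances}

It is well known that an unsatisfiable formula can be turned into an enforcer, i.e., a gadget that fixes the value of a literal (see, e.g.,~\cite{darmann19}). In general, each copy of such an enforcer multiplies the number of solutions. With $\mathcal{U}$ we can avoid this.

For a literal $u$ on a variable outside of $\mathcal{U}$, let $\mathcal{E}(u)$ be obtained from $\mathcal{U}$ by replacing the clause $\{\ol{x_1}, x_3, x_4\}$ with $\{\ol{x_1}, u, x_4\}$. We call $u$ the \emph{input} and $x_3$ the \emph{output}. Among the literals of the 30 inner variables, only the output has a spare appearance. The enforcer has three properties.
\begin{itemize}
\item[(E1)] Each solution sets the output false. Otherwise, it would satisfy the replaced clause and give a second solution of $\mathcal{U}$.
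\item[(E2)] If $u$ is false, then exactly one assignment of the inner variables satisfies $\mathcal{E}(u)$. Indeed, setting all of them false works, and any assignment that works satisfies $\mathcal{U}$.
\item[(E3)] If $u$ is true, then the number of such assignments is an absolute constant $c$ with $1 \leq c \leq 2^{29}$.
\end{itemize}
Note that (E1) holds regardless of the input. We may therefore use as input a literal that is false only because of the outputs of this and other enforcers.

\begin{lem}\label{lem:completion}
Let $\mathcal{G}$ be a partial instance, and let $L$ be a collection of spare appearances of $\mathcal{G}$ whose size equals the number of gaps of $\mathcal{G}$. In polynomial time, we can construct an instance $\mathcal{I}$ of \Sat{} with
\[
\#\mathcal{I} = \sum_{\beta} c^{\,t(\beta)},
\]
where $\beta$ ranges over the solutions of $\mathcal{G}$ and $t(\beta)$ is the number of members of $L$, counted with multiplicity, that $\beta$ sets true.
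\end{lem}

\begin{proof}
For each spare appearance $\ell$ outside of $L$, introduce new variables $a, b$ and the clauses $\{a\}$, $\{b\}$, $\{\ell, a, b\}$. This creates four gaps and the four spare appearances $\ol{a}, \ol{a}, \ol{b}, \ol{b}$, which we add to $L$. Each solution extends in exactly one way, and $t(\beta)$ does not change. Hence, we may assume that $L$ consists of all spare appearances.

Now choose any bijection between the gaps and $L$. For each gap and the corresponding $u \in L$, add a copy of $\mathcal{E}(u)$ with new inner variables and fill the gap with its output. The result $\mathcal{I}$ is an instance of \Sat{}. By (E1), an assignment satisfies $\mathcal{I}$ if and only if it satisfies $\mathcal{G}$ and all the enforcers. The formula for $\#\mathcal{I}$ follows from (E2) and (E3).
\end{proof}

\subsection*{Instances with a prescribed number of solutions}

Let $K \geq 2$, $N = K-1$ and $r = \lceil N/2 \rceil$. The clauses $\{\ol{v_i}, v_{i+1}\}$, $1 \leq i < N$, have exactly $K$ solutions over $v_1, \ldots, v_N$, namely those in which no true variable precedes a false one. Let $S_0 = \{v_1\}$ and $S_j = \{v_{2j-1}, v_{2j}\}$ for $1 \leq j \leq r$, except that $S_r = \{v_N\}$ if $N$ is odd. For $1 \leq j \leq r$, add a variable $w_j$ and the clauses
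\[
\{\ol{w_j}\} \cup S_{j-1} \quad\text{and}\quad \{\ol{w_j}\} \cup \ol{S_j}.
\]
If $w_j$ were true, then $S_{j-1}$ would contain a true variable and $S_j$ a false one, which is impossible. So we have a partial instance with exactly $K$ solutions, all of which set each $w_j$ false. It has $(N-1)+1$ gaps if $N$ is even and $(N-1)+2$ gaps if $N$ is odd, i.e., $2r$ gaps in both cases. We apply Lemma~\ref{lem:completion} with the $2r$ spare appearances of $w_1, \ldots, w_r$ and obtain an instance with $K$ solutions. The case $K=1$ is Proposition~\ref{prop:unique}, and the case $K=0$ is known~\cite{berman03,doecker19}.

\begin{thm}\label{thm:all}
For each integer $K \geq 0$, there is an instance of \Sat{} with exactly $K$ solutions.
\end{thm}

\section{Recognizing the number of solutions}\label{sec:recognition}

We begin with the upper bound, for which we claim no novelty beyond linking the defect to the number of solutions. Let $\mathcal{I}$ be an instance with $n$ variables and at most $K$ solutions, where $K \geq 1$. By Lemma~\ref{lem:defect} in the appendix, each solution has defect at most $10 \log K$.

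Choose at most $10 \log K$ clauses and one literal in each of them. There are at most $(4n+1)^{10\log K}$ such choices. For each choice, we require that the chosen literals are false, that the other two literals of each chosen clause are true, and that each remaining clause contains an odd number of true literals. This is a system of linear equations over $\mathbb{F}_2$. Each solution of $\mathcal{I}$ solves one of these systems. Conversely, each solution of a system satisfies $\mathcal{I}$. Hence, each system has at most $K$ solutions, and we can list them by Gaussian elimination.

\begin{thm}\label{thm:list}
Given $K \geq 1$ and an instance of \Sat{} with $n$ variables and at most $K$ solutions, all solutions can be listed in time $n^{O(1+\log K)}$.
\end{thm}

For fixed $K$, it follows that \textsc{Exactly-$K$} \Sat{} is in coNP. This is clear for $K=0$. For $K \geq 1$, we have $\#\mathcal{I} = K$ if and only if there are no $K+1$ distinct solutions and the algorithm, stopped at its time bound, returns $K$ distinct solutions.

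For hardness, let $\mathcal{J}$ be an instance of the NP-complete problem \MSat{}~\cite[Thm.\,1]{doecker19} with variables $v_1, \ldots, v_n$, and write $v_{n+1} = v_1$. For each of the $2n$ literals $\ell$, we introduce four variables $[\ell]_1, \ldots, [\ell]_4$. Let $s(\ell, C) \in \{1,2\}$ indicate whether $C$ is the first or the second clause of $\mathcal{J}$ that contains $\ell$. The partial instance $\mathcal{G}$ consists of the following clauses:
\begin{itemize}
\item[(a)] $\{\ol{[\ell]_j}, [\ell]_{j+1}\}$ for each literal $\ell$ and $j \in \{1,2,3\}$;
\item[(b)] $\{\ol{[\ell]_4}, [v_{i+1}]_1, [\ol{v_{i+1}}]_1\}$ for $1 \leq i \leq n$ and $\ell \in \{v_i, \ol{v_i}\}$;
\item[(c)] $\{\ol{[\ell]_{2s(\ell,C)-1}} \mid \ell \in C\}$ and $\{\ol{[\ell]_{2s(\ell,C)}} \mid \ell \in C\}$ for each $C \in \mathcal{J}$.
\end{itemize}
There are $6n$ gaps and $6n$ spare appearances, one for each of $[\ell]_2, [\ell]_3, [\ell]_4$. Let $L$ consist of all of them, and let $\mathcal{I}$ be the instance given by Lemma~\ref{lem:completion}. Setting all variables false is a solution of $\mathcal{G}$, and it contributes exactly $1$ to $\#\mathcal{I}$.

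Suppose that $\mathcal{G}$ has another solution. Starting from a true variable and following the clauses (a) and (b), we find for each $i$ a literal $\ell_i \in \{v_i, \ol{v_i}\}$ whose four variables are all true. By (c), no clause of $\mathcal{J}$ is contained in $\{\ell_1, \ldots, \ell_n\}$. Thus, setting these literals false satisfies $\mathcal{J}$. Conversely, given a solution of $\mathcal{J}$, we obtain another solution of $\mathcal{G}$ by setting $[\ell]_j$ true if and only if $\ell$ is false.

Hence, $\#\mathcal{I} = 1$ if $\mathcal{J}$ is unsatisfiable, and $\#\mathcal{I} \geq 2$ otherwise. For $K \geq 1$, we take the disjoint union of $\mathcal{I}$ and a fixed instance with $K$ solutions from Theorem~\ref{thm:all}. For $K = 0$, we take $\mathcal{J}$ itself. In both cases, the result has exactly $K$ solutions if and only if $\mathcal{J}$ is unsatisfiable.

\begin{thm}\label{thm:conp}
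\textsc{Exactly-$K$} \Sat{} is coNP-complete for each fixed $K \geq 0$.
\end{thm}

\subsection*{The monotone case}

Before an unsatisfiable instance was known, Darmann and D\"ocker~\cite[Thm.\,4]{darmann19} proved that \MSat{} is either trivial or NP-complete. The reduction above gives an analogous statement for uniqueness.

Suppose that some monotone instance has exactly one solution. Choose an appearance of a literal that this solution sets false, replace it with an input of the same sign, and declare the replaced literal to be the output. As before, this gives an enforcer with properties (E1) to (E3), with another constant $c \geq 1$. It is monotone, and by negating all literals we get such an enforcer for either sign.

Now negate the variables $[\ell]_2$ and $[\ell]_4$ throughout $\mathcal{G}$. This makes every clause monotone. In the proof of Lemma~\ref{lem:completion}, the first step is not needed. In the second step, we match the gap of each clause of type (a) with the spare appearance of its second literal and use the enforcer of that sign. The resulting instance is monotone.

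\begin{thm}\label{thm:monotone}
Either no instance of \MSat{} has exactly one solution, or it is coNP-complete to decide whether such an instance has exactly one solution.
\end{thm}

We were not able to decide between the two alternatives. In the language of Section~\ref{sec:construction}, the second one requires a bipartite digraph in which each triple lies within one side. The gadget $\mathcal{F}(x)$ is not of this kind, since it contains the arcs $x_1 \to x_3 \to x_4$ and $x_1 \to x_4$.

\section{On instances with few solutions}\label{sec:few}

In this section, we give a reduction that multiplies the number of solutions by a factor independent of the size of the input.

A \emph{selection system} consists of pairwise disjoint, non-empty finite sets $D_1, \ldots, D_p$ and $q$ constraints. Each constraint has the form $f(a_i) = g(a_j)$, where $i \neq j$, and has its own maps $f\colon D_i \to \{1, \ldots, M\}$ and $g\colon D_j \to \{1, \ldots, M\}$, given as tables. A solution is a tuple $(a_1, \ldots, a_p) \in D_1 \times \cdots \times D_p$ that satisfies all constraints. We assume that each set takes part in a constraint, so that $p \leq 2q$. After renumbering, we may also assume that $M \leq \sum_i |D_i|$.

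We encode a selection system as a partial instance with many gaps. In order to use Lemma~\ref{lem:completion}, we need equally many spare appearances, of which only $O(q)$ are true in any solution. These are supplied by the detectors defined below.

\medskip
\noindent{\bf Rows.} A \emph{row} is a sequence of new variables $z_1, \ldots, z_{2b}$, divided into the $b$ \emph{blocks} $\{z_{2j-1}, z_{2j}\}$. A \emph{step} is a pair $(z_i, z_{i+1})$. The row \emph{rises} at this step if $z_i$ is false and $z_{i+1}$ is true. We use two kinds of rows.
\begin{itemize}
\item A \emph{free row} has the clause $\{\ol{z_i}, z_{i+1}\}$ for each step. Thus, all its false variables precede all its true variables.
\item A \emph{driven row} has the clauses $\{\ol{z_1}\}$ and $\{z_{2b}\}$, and the clause $\{z_i, \ol{z_{i+1}}\}$ for each step. Some steps between two blocks carry a \emph{label}. This is a variable outside of the row, which is added unnegated to the clause of the step.
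\end{itemize}
A driven row must rise, and it can rise only at a step with a true label. If exactly one of its labels is true, then the row has exactly one satisfying assignment: it is false before that step and true after it.

\medskip
\noindent{\bf Detectors.} Each block $P$ will have a \emph{partner} block $P^*$, where $(P^*)^* = P$. Unless we specify a partner, $P^* = P$, and we call such a block \emph{plain}. For each block $P$, we introduce a variable $d(P)$, its \emph{detector}, and the clauses
\[
\{\ol{d(P)}\} \cup \ol{P} \quad\text{and}\quad \{\ol{d(P)}\} \cup P^*.
\]
We say that $d(P)$ is \emph{enabled} if $P$ contains a false variable and $P^*$ contains a true variable. The two clauses state precisely that $d(P)$ is false unless it is enabled.

\medskip
\noindent{\bf The partial instance.} Let $\mathcal{G}$ consist of the following rows and the clauses of all their detectors.
\begin{enumerate}
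\item For each set $D_i$, there is a free row with one segment for each $a \in D_i$. The segment of $a$ begins with one block $P_{a,e}$ for each constraint $e$ in which $D_i$ takes part. It ends with equally many further blocks, which are the partners of these. We call $d(P_{a,e})$ a \emph{selector} of $a$.
\item For each constraint $e$, say $f(a_i) = g(a_j)$, there are two driven rows $Y_e$ and $Y'_e$ with $M$ segments each. The $m$-th segment of $Y_e$ consists of a block $A_m$, then one plain block for each $a \in f^{-1}(m)$, and then a block $B_m$. The step leading into the plain block of $a$ has the label $d(P_{a,e})$. The row $Y'_e$ is built in the same way from $g$, with blocks $A'_m$ and $B'_m$. The partner of $A_m$ is $B'_m$, and the partner of $A'_m$ is $B_m$. (We omit the index $e$ from these blocks.)
\item For each constraint $e$, there are two more driven rows $T_e$ and $T'_e$ with $M+1$ plain blocks each. The $M$ steps between the blocks of $T_e$ have the labels $d(A_1), \ldots, d(A_M)$. Those of $T'_e$ have the labels $d(A'_1), \ldots, d(A'_M)$.
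\end{enumerate}
Each literal of a row variable appears at most once in the clauses of its row and once in the clauses of the detectors. Each detector appears twice negated and at most once as a label. Hence, $\mathcal{G}$ is a partial instance.

\begin{lem}\label{lem:rows}
The solutions of $\mathcal{G}$ are in $3^p$-to-one correspondence with the solutions of the selection system. A solution that corresponds to $(a_1, \ldots, a_p)$ sets exactly $4q$ detectors true, all of them labels, and its true selectors are exactly those of $a_1, \ldots, a_p$.
\end{lem}

\begin{proof}
Consider a solution of $\mathcal{G}$. The free row of $D_i$ rises at most once, and a selector of $a$ is enabled only if this happens within the segment of $a$. So at most one element of $D_i$ has enabled selectors. Each constraint in which $D_i$ takes part has a driven row labelled with selectors of elements of $D_i$, and this row needs a true label. Therefore, there is exactly one such element $a_i$, and all its selectors are true.

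Let $e$ be the constraint $f(a_i) = g(a_j)$. The row $Y_e$ has exactly one true label and rises only there. Hence, the two variables of each of its blocks are equal, $A_m$ is false if and only if $m \leq f(a_i)$, and $B_m$ is true if and only if $m \geq f(a_i)$. The same holds for $Y'_e$ with $g(a_j)$. Thus, the detectors of these blocks are enabled under the following conditions:
\begin{align*}
d(A_m)&\colon\ g(a_j) \leq m \leq f(a_i), & d(B_m)&\colon\ g(a_j) < m < f(a_i),\\
d(A'_m)&\colon\ f(a_i) \leq m \leq g(a_j), & d(B'_m)&\colon\ f(a_i) < m < g(a_j).
\end{align*}
Both $T_e$ and $T'_e$ need a true label, so $f(a_i) = g(a_j)$. Hence, $(a_1, \ldots, a_p)$ solves the selection system.

Conversely, fix a solution $(a_1, \ldots, a_p)$ of the system. All selectors of $a_i$ are enabled if and only if the free row of $D_i$ rises at one of the three steps among the four middle variables of the segment of $a_i$. This gives $3^p$ choices for the free rows. No other detector of a free row is then enabled. This is clear for the other selectors, and $d(P^*_{a,e})$ would need a true variable before a false one.

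For each choice, the $2q$ selectors of $a_1, \ldots, a_p$ must be true, which determines all rows $Y_e$ and $Y'_e$. In these two rows, the only enabled detectors are $d(A_m)$ and $d(A'_m)$ with $m = f(a_i) = g(a_j)$. Both must be true, which determines $T_e$ and $T'_e$. No detector of these last rows is enabled. All remaining detectors must therefore be false. The resulting assignment satisfies $\mathcal{G}$ and has $2q + 2q$ true detectors.
\end{proof}

It remains to count. Let $B$ be the total number of blocks and $\Lambda$ the total number of labels. Before the labels are inserted, a free row with $b$ blocks has $2b-1$ gaps and a driven row with $b$ blocks has $2b+3$ gaps. There are $p$ free rows and $4q$ driven rows, so $\mathcal{G}$ has
\[
2B - \Lambda + 12q - p
\]
gaps. The detectors have $2B - \Lambda$ spare appearances, and we put all of them into $L$. By Lemma~\ref{lem:rows}, each solution sets exactly $4q$ of them true. Finally, we add $12q-p$ variables that appear in no clause and put one unnegated spare appearance of each into $L$. By Lemma~\ref{lem:completion}, each solution of the system now corresponds to exactly
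\[
\mu := 3^p c^{4q} (1+c)^{12q-p} \leq 2^{500q}
\]
solutions of the completed instance.

\begin{thm}\label{thm:reduction}
Given a selection system with $p$ sets and $q$ constraints, we can construct in polynomial time an instance of \Sat{} that has exactly $\mu$ times as many solutions, where $1 \leq \mu \leq 2^{500q}$ and $\mu$ depends only on $p$ and $q$.
\end{thm}

An input of \textsc{Multicolored Clique} with $k \geq 2$ classes can be written as a selection system. The sets are the classes $V_i$ and, for $i<j$, the set of edges between $V_i$ and $V_j$. (If one of them is empty, there is no clique.) The $q = k(k-1)$ constraints state that each selected edge has the selected vertices as its ends. The solutions are then exactly the multicolored cliques.

Suppose that satisfiability of instances with at most $K$ solutions can be decided by a fixed-parameter algorithm with parameter $K$. By Lemma~\ref{lem:isolation} in the appendix, we can compute in randomized fixed-parameter time a list of induced subgraphs with the following property: if the graph has a multicolored clique, then with probability at least $1/2$ some member of the list has exactly one. We apply Theorem~\ref{thm:reduction} to each member, run the algorithm with $K = 2^{500k(k-1)}$ up to its time bound, and accept if any run accepts. If there is no clique, then all instances are unsatisfiable, the promise holds, and we reject. If some member has exactly one clique, then its instance is satisfiable and has at most $K$ solutions, so we accept.

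The same argument applies if the promised bound is $\gamma(n)$ for a computable, non-decreasing and unbounded function $\gamma$. We add disjoint copies of $\mathcal{U}$ until $\gamma(n) \geq K$. This does not change the number of solutions, and the number of copies is bounded by a computable function of $k$.

\begin{thm}\label{thm:w1}
Unless every problem in W[1] has a randomized fixed-parameter algorithm, satisfiability of instances of \Sat{} with $n$ variables cannot be decided
\begin{itemize}
\item[(i)] in time $h(K)n^{O(1)}$ under the promise of at most $K$ solutions, for any computable function $h$, or
\item[(ii)] in polynomial time under the promise of at most $\gamma(n)$ solutions, for any computable, non-decreasing and unbounded function $\gamma$.
\end{itemize}
\end{thm}

For example, instances with at most $n$ solutions can be solved in quasi-polynomial time by Theorem~\ref{thm:list}, but not in polynomial time under this hypothesis.

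For the defect as parameter, no randomness is needed. By Lemma~\ref{lem:rows}, solutions that correspond to different tuples differ in at least two selectors. So all solutions that can be reached from a given one by single flips, passing only through solutions, correspond to the same tuple. There are at most $\mu$ of them. By Lemma~\ref{lem:defect}, every solution of the instance in Theorem~\ref{thm:reduction} thus has defect at most $10 \log \mu \leq 5000q$.

\begin{cor}
With parameter $\delta$, it is W[1]-hard to distinguish unsatisfiable instances of \Sat{} from satisfiable instances in which every solution has defect at most $\delta$.
\end{cor}

\appendix

\section{Proofs}

The first lemma is a quantitative form of the count at the beginning of Section~\ref{sec:construction} (cf.~\cite[Section~8]{zabokritskiy26}).

\begin{lem}\label{lem:defect}
Let $\beta$ be a solution with defect $\delta$ of an instance of \Sat{}. There is a set of at least $\delta/10$ variables such that flipping any subset of them in $\beta$ gives a solution.
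\end{lem}

\begin{proof}
Let $n$ be the number of variables and $m_1$ the number of clauses with exactly one true literal. Exactly $2n$ appearances of literals are false, so $2m_1 + \delta = 2n$. Call a variable \emph{flippable} if its true literal is not the only true literal of any clause. At least $n - m_1 = \delta/2$ variables are flippable.

Join two flippable variables if their true literals share a clause. This graph has maximum degree at most four, so it has an independent set of size at least $\delta/10$. Flip any subset of this set. Each clause loses at most one true literal, and a clause that loses one had at least two.
\end{proof}

The second lemma is a standard variant of the isolation technique of Valiant and Vazirani~\cite{valiant86}. We include the proof for completeness.

\begin{lem}\label{lem:isolation}
There is a randomized fixed-parameter algorithm that maps an input of \textsc{Multicolored Clique} to a list of induced subgraphs such that, if the input has a multicolored clique, then with probability at least $1/2$ some member of the list has exactly one.
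\end{lem}

\begin{proof}
Let $N$ be the number of vertices and $\lambda = \lceil \log N \rceil + 1$. For $i = 1, \ldots, k$ in turn, choose $j \in \{1, \ldots, \lambda\}$ uniformly at random and keep each vertex of $V_i$ independently with probability $\rho = 2^{-j}$.

Suppose that, before round $i$, exactly $s \geq 1$ vertices of $V_i$ lie in surviving multicolored cliques. With probability $1/\lambda$ we choose $j = \lceil \log s \rceil + 1$, so that $1/4 < s\rho \leq 1/2$. In this case, exactly one of the $s$ vertices is kept with probability $s\rho(1-\rho)^{s-1} \geq s\rho(1-s\rho) \geq 1/8$. If this happens in all $k$ rounds, exactly one multicolored clique survives. The probability of that is at least $(8\lambda)^{-k}$, so $(8\lambda)^k$ independent trials suffice. Since $(\lambda \ln 2)^k \leq k!\, 2^{\lambda} \leq 4\,k!\,N$, this is a fixed-parameter algorithm.
\end{proof}

\section{Uniquely satisfiable instance of \Sat{}}

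The following list represents $\mathcal{U}$, where $x_i$, $y_i$ and $z_i$ have the numbers $i$, $10+i$ and $20+i$, respectively.

\begin{small}
\begin{verbatim}
[[-1,3,4], [-2,3,6], [-3,4,5], [-4,5,6], [-5,7,8],
 [-6,7,10], [-7,8,9], [-8,9,10], [-3,-5,-8], [-2,-6,-10],
 [-11,13,14], [-12,13,16], [-13,14,15], [-14,15,16],
 [-15,17,18], [-16,17,20], [-17,18,19], [-18,19,20],
 [-13,-15,-18], [-12,-16,-20],
 [-21,23,24], [-22,23,26], [-23,24,25], [-24,25,26],
 [-25,27,28], [-26,27,30], [-27,28,29], [-28,29,30],
 [-23,-25,-28], [-22,-26,-30],
 [-9,11,12], [-10,11,12], [-19,21,22], [-20,21,22],
 [-29,1,2], [-30,1,2],
 [-1,-4,-21], [-7,-9,-24], [-11,-14,-27], [-17,-19,-29]]
\end{verbatim}
\end{small}

\end{document}
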